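\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Bs}{\mathsf B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
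\newcommand{\Rc}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rng}[1]{\llbracket #1\rrbracket}

\title[Private spectral density estimation near a unit root]{The noise floor of locally private spectral density estimation near a unit root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G05 (primary), 62M15, 62C20 (secondary)}
\keywords{Local differential privacy, spectral density estimation, prewhitening, unit root, minimax lower bound, B-splines.}

\begin{document}

\begin{abstract}
We estimate the spectral density of a stationary Gaussian series $(1-\rho\Bs)^dX$ when each $X_t$ is released under local $\alpha$-differential privacy, $\alpha\le1$. Here $\Bs$ is the backshift operator, and $\rho\in[0,1]$ and $d\in\N$ are known. Over Sobolev ellipsoids of smoothness $s>1/2$ and sequentially interactive mechanisms, we find the minimax risk up to constants independent of $\alpha$, $\rho$ and the sample size $n$. The result covers all $n$ if $d=1$, and all $n\ge\alpha^{-(2s+4d+3)}$ if $d\ge2$. For $\rho=1$ the rate in this range is
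\[
1\wedge(n\alpha^{4d})^{-2s/(2s+3)}\wedge(n\alpha^{4d+4})^{-2s/(2s+1)},
\]
in place of the rate $1\wedge(n\alpha^4)^{-2s/(2s+1)}$ known for $\rho=0$. It is attained by publishing noisy complex exponentials, without interaction. The lower bound reduces an arbitrary sequential mechanism to a control problem for a spline with random knots.
\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_t)_{t\in\Z}$ be a time series, $\Bs$ the backshift operator, $d\in\N$ and $\rho\in[0,1]$. Suppose that
\begin{equation}\label{eq:model}
Y_t=(1-\rho\Bs)^dX_t,\qquad t\in\Z,
\end{equation}
is stationary and Gaussian, with autocovariances $\gamma_k$ and spectral density
\[
f(\omega)=\frac1{2\pi}\sum_{k\in\Z}\gamma_ke^{-\ii k\omega},\qquad\omega\in[-\pi,\pi].
\]
We regard $d$ and $\rho$ as known and estimate $f$ in $L^2$. The number
\[
\ell=(1-\rho)^{-1}\in[1,\infty]
\]
is the correlation length of $X$. For $\rho=0$ the target is the spectral density of $X$ itself. For $0<\rho<1$ the spectral density of $X$ is $f/\lvert1-\rho e^{\ii\omega}\rvert^{2d}$, so errors are measured relative to a known peak at the origin. For $\rho=1$ the series is integrated of order $d$, as in an ARIMA model.

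Without privacy constraints $\rho$ plays no role: one computes $Y$ and smooths its periodogram. This is the classical device of prewhitening \cite{BT}. Under local differential privacy, however, $X_1,\dots,X_n$ belong to different data holders, and nobody can compute $Y_t$. If the holders add noise to their values, then the noise has to be calibrated to the variance of $X_t$, which is of order $\ell^{2d-1}$. It then buries the part of the spectrum away from the peak. We determine how much of this loss can be avoided.

\subsection*{The case $\rho=0$ in brief}

Kroll \cite{Kro} introduced spectral density estimation under local $\alpha$-differential privacy. His holders truncate at a level $\tau_n$ and add Laplace noise. Here $\tau_n^2\asymp\nu\log n$, and $\nu$ is the sub-Gaussian variance factor of $X_t$. The noise raises the spectral density by a constant of order $\tau_n^2/\alpha^2$, which we call the \emph{noise floor}. Up to logarithms, each estimated coefficient then contributes $(\nu/\alpha^2)^2/n$ to his risk bound. For fixed $\nu$ and Sobolev smoothness $s$ this gives the rate $(n\alpha^4)^{-2s/(2s+1)}$, again up to logarithms. His lower bound does not match, and he asks for information inequalities that apply to dependent data.

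Butucea, Klockmann and Krivobokova \cite{BKK} obtained a lower bound of order $1/(n\alpha^4)$ for one autocovariance and non-interactive mechanisms. Issartel and Roueff \cite{IR} proved that the non-interactive minimax rate for $f$ is exactly $1\wedge(n\alpha^4)^{-2s/(2s+1)}$. Issartel, Ly and Roueff \cite{ILR} extended the lower bound to sequentially interactive mechanisms, thereby refuting faster interactive rates stated in \cite{BKK}. In \cite{IR,ILR} the variance of $X_t$ is bounded by a constant. Their divergence bounds discard the component that two hypotheses have in common, and therefore do not become stronger when a peak is added to the spectrum. The factor $\nu$ in Kroll's noise floor is left open.

\subsection*{Contributions of the paper}

Let $\alpha\le1$, and let $f$ range over a Sobolev ellipsoid with $s>1/2$. Put
\begin{equation}\label{eq:floor}
N_\infty=
\begin{cases}
\ell^{2d-1}\alpha^{-2},&\ell\le\alpha^{-1},\\
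\ell\,\alpha^{-2d},&\alpha^{-1}\le\ell\le\alpha^{-2},\\
\alpha^{-2d-2},&\ell\ge\alpha^{-2}.
\end{cases}
\end{equation}
We show that, for $n\ge N_\infty^2(\ell\wedge\alpha^{-2})^{2s+1}$, the minimax risk over all sequentially interactive mechanisms is of exact order $(N_\infty^2/n)^{2s/(2s+1)}$. In this sense $N_\infty$ is the lowest possible noise floor. The level $\nu/\alpha^2\asymp\ell^{2d-1}\alpha^{-2}$ of \cite{Kro} cannot be improved while $\ell\le\alpha^{-1}$, or while $\ell\le\alpha^{-2}$ if $d=1$. For longer correlations it can be improved, by a factor that tends to infinity as $\rho\to1$.

Corollary~\ref{cor:sobolev} also covers smaller samples: every $n$ if $d=1$, and every $n$ with $n\alpha^4\ge(\ell\wedge\alpha^{-1})^{2s+4d-1}$ if $d\ge2$. For $\ell\ge\alpha^{-2}$ the rate in this range is
\begin{equation}\label{eq:unitroot}
1\wedge(n\alpha^{4d})^{-\frac{2s}{2s+3}}\wedge(n\alpha^{4d+4})^{-\frac{2s}{2s+1}}.
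\end{equation}
For large $n$, each unit root thus costs a further factor $\alpha^4$ in the effective sample size. Below the elbow at $n=\alpha^{-(4s+4d+6)}$, privacy also changes the exponent of the rate. This does not happen for $\rho=0$, as was observed in \cite{Kro}. Still for $\ell\ge\alpha^{-2}$, the single coefficient $\gamma_0$ has the exact rate $1\wedge(n\alpha^{2d+2})^{-1}$ for all $n$ (Theorem~\ref{thm:variance}).

The upper bounds use a non-interactive mechanism. The holders publish noisy complex exponentials, and the statistician applies the linear filter by multiplying them. Trigonometric features are a known tool in local privacy, see for instance \cite{WGSX}. Recovering Gaussian covariances from bounded transformations is the approach of \cite{IR}. The rule that a product of separately privatized values costs a factor $\alpha^2$ per holder appears in Amorino and Gloter \cite{AG}.

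The main work is the lower bound, which rests on the Fisher information inequality of Proposition~\ref{prop:key}. We study the unnormalized filtering recursion, a discrete form of Zakai's equation \cite{Zak}, in the Fourier domain. This bounds the information by a sum over subsets of holders, as does the comparison with erasure channels in \cite{PW}. Here each subset carries a spline, which the mechanism has to build without knowing its future knots. That restriction is what yields a bound free of logarithms. Two reductions that we use come from \cite{IR,ILR}: revealing an independent Gaussian summand, and the posterior independence of blocks under sequential interaction.

\subsection*{Notation}

We write $\N=\{1,2,\dots\}$ and $\rng{a,b}=[a,b]\cap\Z$. The norm of $L^2([-\pi,\pi])$ is $\lVert\cdot\rVert$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $d$ and on the ellipsoid in Assumption~\ref{ass:model}. In particular, they never depend on $n$, $\alpha$ or $\rho$. We set $\infty^0=1$.

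\subsection*{Organization of the paper}

Section~\ref{s:privacy} describes the privacy constraint and our mechanism. Section~\ref{s:risk} states the risk bounds, and Section~\ref{s:info} the information inequality. Section~\ref{s:summary} lists what remains open. The longer proofs are in the appendices.

\section{Privacy}\label{s:privacy}

\subsection*{The privacy constraint}

Throughout, $\alpha\in(0,1]$. Given $X$ and the earlier messages $Z_{<t}$, holder $t\in\rng{1,n}$ draws $Z_t$ from a Markov kernel $Q_t(\cdot\mid X_t,Z_{<t})$ on a standard Borel space. We call $Q=(Q_t)$ an \emph{$\alpha$-private mechanism} if
\[
Q_t(A\mid x,z_{<t})\le e^\alpha Q_t(A\mid x',z_{<t})
\]
for all $t$, $A$, $z_{<t}$ and $x,x'\in\R$. This is the sequentially interactive model of \cite{DJW,Kro,ILR}. The mechanism is \emph{non-interactive} if no kernel depends on $z_{<t}$.

\subsection*{Anonymization procedure}

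Our mechanism has two parameters, $j\in\rng{0,d}$ and $\lambda>0$. Write $(1-\rho z)^j=\sum_{i=0}^jc_iz^i$. Holder $t$ publishes
\begin{equation}\label{eq:mech}
Z_{t,i}=\exp(\ii\lambda c_iX_t)+\xi_{t,i},\qquad i\in\rng{0,j}.
\end{equation}
The real and imaginary parts of the $\xi_{t,i}$ are independent centred Laplace variables with scale $4(j+1)/\alpha$, independent of $X$. Define
\[
X^{(j)}=(1-\rho\Bs)^jX,\qquad V_t=\prod_{i=0}^jZ_{t-i,i},\quad t\in\rng{j+1,n}.
\]

\begin{lemma}\label{l:mech}
The mechanism \eqref{eq:mech} is $\alpha$-private and non-interactive. Given $X$, the $V_t$ are independent, with
\[
\Eb[V_t\mid X]=\exp(\ii\lambda X^{(j)}_t),\qquad\Eb[\lvert V_t\rvert^2\mid X]\lesssim\alpha^{-2j-2}.
\]
\end{lemma}

\begin{proof}
Before noise is added, a message consists of $2(j+1)$ numbers in $[-1,1]$. Two such vectors have $\ell^1$-distance at most $4(j+1)$, so the ratio of the Laplace densities is at most $e^\alpha$. Each $\xi_{t,i}$ occurs in at most one product, namely $V_{t+i}$. This gives the independence and the two moments.
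\end{proof}

Prewhitening more strongly, that is, increasing $j$, reduces the variance of $X^{(j)}$ but costs a factor $\alpha^{-2}$ per step. The three cases in \eqref{eq:floor} correspond to $j=0$, $j=d-1$ and $j=d$.

\section{Risk bounds}\label{s:risk}

Let $L>0$. Let $\beta=(\beta_k)_{k\in\Z}$ be symmetric and non-decreasing in $\lvert k\rvert$, with $\beta_0=1$ and $B_\beta=\sum_k\beta_k^{-2}<\infty$. We denote by $\Fc(\beta,L)$ the set of spectral densities with $\sum_k\beta_k^2\gamma_k^2\le L^2$. Its members satisfy $2\pi f\le\sum_k\lvert\gamma_k\rvert\le M$, where $M=L\sqrt{B_\beta}$.

\begin{assumption}\label{ass:model}
The series $Y$ in \eqref{eq:model} is stationary and Gaussian, with an arbitrary unknown mean and with $f\in\Fc(\beta,L)$. If $\rho<1$, then $X$ is the stationary solution of \eqref{eq:model}. If $\rho=1$, then $X$ is any solution, so its initial values are unrestricted.
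\end{assumption}

The minimax risk is
\[
\Rc_n=\inf_Q\inf_{\widetilde f}\sup_X\Eb\lVert\widetilde f-f\rVert^2.
\]
Here $Q$ ranges over $\alpha$-private mechanisms, $\widetilde f$ over estimators based on $Z_1,\dots,Z_n$, and $X$ over the processes in Assumption~\ref{ass:model}. For $K\in\N\cup\{\infty\}$ put
\begin{equation}\label{eq:NK}
N_K=\alpha^{-2}\,(K\wedge\ell\wedge\alpha^{-2})\,(\ell\wedge\alpha^{-1})^{2d-2}.
\end{equation}
For $K=\infty$ this agrees with \eqref{eq:floor}.

Fix a number $K\in\N$ of lags to be estimated. With $C_0=2(d+2)M$, choose
\begin{equation}\label{eq:choice}
(j,\lambda^{-2})=
\begin{cases}
(0,\;C_0(K\wedge\ell)\ell^{2d-2}),&\ell\le\alpha^{-1},\\
(d-1,\;C_0(K\wedge\ell)),&\ell>\alpha^{-1},\ K\wedge\ell\le\alpha^{-2},\\
(d,\;C_0),&K\wedge\ell>\alpha^{-2}.
\end{cases}
\end{equation}
In each case $\lambda^{-2}\alpha^{-2j-2}=C_0N_K$. The choice does not depend on $K$ once $K>\ell\wedge\alpha^{-2}$.

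For complex $z$ let $\Phi(z)=-2\lambda^{-2}\log\big((\lvert z\rvert\vee e^{-1/2})\wedge1\big)$. We estimate $v_k=\Var(X^{(j)}_{t+k}-X^{(j)}_t)$ by $\widehat v_0=0$ and
\[
\widehat v_{\pm k}=\Phi(m_k),\qquad m_k=\frac1{n-j-k}\sum_{t=j+1}^{n-k}V_{t+k}\overline{V_t},\qquad k\in\rng{1,2K+d}.
\]
Let $b_i$, $\lvert i\rvert\le d$, be the coefficients of the trigonometric polynomial $\lvert1-\rho e^{\ii\omega}\rvert^{2(d-j)}$, and set
\[
\widehat\Gamma_k=-\frac12\sum_ib_i\widehat v_{k+i},\qquad
\widehat\gamma_k=\widehat\Gamma_k-\frac1K\sum_{l=K+1}^{2K}\widehat\Gamma_l,\qquad
\widehat f_K(\omega)=\frac1{2\pi}\sum_{\lvert k\rvert\le K}\widehat\gamma_ke^{-\ii k\omega}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:model} hold and $n\ge4(K+d)$. Under the mechanism \eqref{eq:mech} with the parameters \eqref{eq:choice},
\[
\Eb\lVert\widehat f_K-f\rVert^2\lesssim\beta_K^{-2}+\frac{KN_K^2}n.
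\]
\end{theorem}

\begin{remark}\label{r:clip}
Truncation followed by Laplace perturbation cannot achieve this bound uniformly in $\rho$, whatever threshold $\tau$ and estimator are used. To see this, let $\rho<1$. Compare $X=\sigma\Xi$ with $X'=\sigma(\Xi+U)$, where $\Xi$ is stationary, and $(1-\rho\Bs)^d\Xi$ and $U$ are independent standard Gaussian white noises. For a small constant $\sigma$, both satisfy Assumption~\ref{ass:model}, and their values of $\gamma_0$ differ by at least $\sigma^2$.

Let $[x]_\tau$ be the projection of $x$ onto $[-\tau,\tau]$. Then $\int\lvert[x+u]_\tau-[x]_\tau\rvert\dd x=2\tau\lvert u\rvert$, and $\Var\Xi_t\gtrsim\ell^{2d-1}$. With Laplace scale $2\tau/\alpha$, the total variation distance between the two laws of the messages is therefore at most
\[
n\,\frac\alpha{4\tau}\,\Eb\big\lvert[X'_1]_\tau-[X_1]_\tau\big\rvert\lesssim n\alpha\ell^{1/2-d}.
\]
So the maximal risk is $\gtrsim1$ as soon as $\ell^{d-1/2}$ exceeds a large multiple of $n\alpha$. In contrast, $N_K\le\alpha^{-2d-2}$ for every $\ell$.
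\end{remark}

\subsection*{Lower bounds}

Put
\[
\underline N_K=\alpha^{-2}\,(K\wedge\ell\wedge\alpha^{-2})\,(K\wedge\ell\wedge\alpha^{-1})^{2d-2}.
\]
We have $\underline N_K=N_K$ if $d=1$ or if $K\ge\ell\wedge\alpha^{-1}$.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n,K\in\N$, $\alpha\in(0,1]$ and $\rho\in[0,1]$,
\[
\Rc_n\gtrsim\min\Big\{\beta_{11dK}^{-2},\ \frac{K\underline N_K^2}n\Big\}.
\]
\end{theorem}

\begin{corollary}[Sobolev ellipsoids]\label{cor:sobolev}
Let $\beta_k=(1\vee\lvert k\rvert)^s$ with $s>1/2$. Suppose that $d=1$ or that $n\alpha^4\ge(\ell\wedge\alpha^{-1})^{2s+4d-1}$. Then
\[
\Rc_n\asymp1\wedge\Big(\frac{N_1^2}n\Big)^{\frac{2s}{2s+3}}\wedge\Big(\frac{N_\infty^2}n\Big)^{\frac{2s}{2s+1}},
\]
and this rate is attained without interaction. The last term is the smallest if $n\ge N_\infty^2(\ell\wedge\alpha^{-2})^{2s+1}$. For $\ell\ge\alpha^{-2}$ the rate is \eqref{eq:unitroot}.
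\end{corollary}

\begin{proof}
We have $N_K=KN_1\wedge N_\infty$. The positive solution of $x^{-2s}=x(xN_1\wedge N_\infty)^2/n$ is
\[
x_n=(n/N_1^2)^{1/(2s+3)}\vee(n/N_\infty^2)^{1/(2s+1)},
\]
and the asserted rate is $1\wedge x_n^{-2s}$. Take $K=\lceil x_n\rceil$. If $d\ge2$, the condition on $n$ gives $x_n\ge\ell\wedge\alpha^{-1}$. Hence $\underline N_K=N_K$ in all cases, and Theorem~\ref{thm:lower} gives the lower bound.

If $x_n\ge1$ and $n\ge4(K+d)$, Theorem~\ref{thm:upper} gives the upper bound. Since $x_n\le\sqrt n$, in the remaining cases $x_n\lesssim1$, and the estimator $0$ suffices. The last two assertions follow from $N_\infty=(\ell\wedge\alpha^{-2})N_1$ and \eqref{eq:NK}.
\end{proof}

The choice $\rho=0$ recovers the rate of \cite{IR,ILR}. In that case the variance $\gamma_0$ is cheaper than $f$, with effective sample size $n\alpha^2$; this was suggested in \cite{Kro} and proved in \cite{IR}. Near a unit root the corresponding statement is as follows.

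\begin{theorem}[Variance of $Y$]\label{thm:variance}
If $\ell\ge\alpha^{-2}$, then for all $n\in\N$,
\[
\inf_Q\inf_{\widetilde\gamma}\sup_X\Eb(\widetilde\gamma-\gamma_0)^2\asymp1\wedge\frac1{n\alpha^{2d+2}}.
\]
\end{theorem}

\section{An information inequality for one block}\label{s:info}

For the lower bounds we cut the sample into blocks of length $5T$ and hide an independent smooth Gaussian path in each block. This section bounds what a mechanism can learn about white noise that is added to such a path.

Let $\Pc$ be the space of real polynomials of degree less than $d$. For $u\in\R$ define $h_u\in\Pc$ by $h_u(x)=(x-u)^{d-1}/(d-1)!$. Fix $T\in\N$, and put $t_-=-dT$ and $t_+=(d+5)T$. For a Brownian motion $W$, the $\Pc$-valued process
\[
\Pi_t=\int_{t_-}^th_u\dd W_u,\qquad t\in[t_-,t_+],
\]
has independent increments. Evaluating the polynomial $\Pi_t$ at $t$ gives the $(d-1)$-fold integrated Brownian motion. Let $G$ be the process $t\mapsto\Pi_t(t)$ conditioned on $\Pi_{t_+}=0$. For $d=1$ it is a Brownian bridge. Finally, put $H_1(u)=u$, $H_2(u)=u^2-1$, $c_*=1/1320$ and
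\[
\Lambda=\alpha^2(\alpha^2+T^{-2})^{d-1}.
\]

\begin{proposition}\label{prop:key}
Suppose that $T=1$ or $T\alpha^2\le c_*$. Let $U_1,\dots,U_{5T}$ be independent standard Gaussian variables, independent of $G$. Let $x_t\in\R$ and $\phi_t,a_t\in[-1,1]$ be constants. Let $Z$ be the output of an $\alpha$-private mechanism applied to
\[
X_t=\phi_tG_t+U_t+x_t,\qquad t\in\rng{1,5T}.
\]
Then, for $\kappa\in\{1,2\}$ and a constant $C(d)$,
\[
\Eb\Big(\sum_{t=1}^{5T}a_t\phi_t^\kappa\,\Eb[H_\kappa(U_t)\mid Z]\Big)^2\le C(d)\,\Lambda.
\]
\end{proposition}

For $\kappa=1$ the left-hand side is the Fisher information in $Z$ for a shift of the data in the direction $(a_t\phi_t)_t$. For $\kappa=2$ it concerns a change of the variances. The ratio $T/\Lambda$ will play the role of the noise floor.

\section{Summary and outlook}\label{s:summary}

In the model \eqref{eq:model}, the lowest noise floor under sequentially interactive local privacy is $N_\infty$. It agrees with the level of additive perturbation for short correlations and saturates at $\alpha^{-2d-2}$ for long ones.

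For $d\ge2$ and $n\alpha^4<(\ell\wedge\alpha^{-1})^{2s+4d-1}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} still apply but need not match, and we do not know the exact rate. The lower bound uses that the holders speak once and in temporal order, so it does not cover protocols that return to earlier holders. Our estimator uses $\rho$, $d$ and the ellipsoid. It would be natural to select $K$ by a penalized contrast as in \cite{Kro}, and to treat unknown $\rho$ and filters with complex roots.

\appendix

\section{Proofs of Section~\ref{s:risk}}

\subsection{Proof of Theorem~\ref{thm:upper} (Upper bound)}

Fix $k\in\rng{1,2K+d}$. Then $k\wedge\ell\le(d+2)(K\wedge\ell)$ and $n'=n-j-k\ge n/2$. The series $D_t=X^{(j)}_{t+k}-X^{(j)}_t$ is stationary and Gaussian. It is obtained from $Y$ by the filter
\[
\sum_{i\ge0}p_iz^i=(1-z^k)(1-\rho z)^{-(d-j)}.
\]
For $\rho=1$ this is a polynomial, because then $j\ge d-1$. If $j=d$, then $\lVert p\rVert_\infty=1$ and $\lVert p\rVert_1=2$.

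Let $j<d$. The coefficients of $(1-z^k)/(1-\rho z)$ are $\rho^i$ for $i<k$ and $-(1-\rho^k)\rho^{i-k}$ for $i\ge k$. Their moduli are at most $1$ and sum to at most $2(k\wedge\ell)$. Each further factor $(1-\rho z)^{-1}$ multiplies both bounds by at most $\ell$. Hence
\[
\lVert p\rVert_\infty\le\ell^{d-j-1},\qquad\lVert p\rVert_1\le2(k\wedge\ell)\ell^{d-j-1}.
\]
Now $v_k\le M\lVert p\rVert_\infty\lVert p\rVert_1$, and $K\wedge\ell\le\alpha^{-2}$ whenever $j<d$. So \eqref{eq:choice} gives, in all three cases,
\begin{equation}\label{eq:filter}
\lambda^2v_k\le1,\qquad\lambda^2M\lVert p\rVert_1^2\lesssim\alpha^{-2}.
\end{equation}

We bound the variance of $m_k$ by conditioning on $X$. By Lemma~\ref{l:mech}, each summand of $m_k$ has conditional second moment $\lesssim\alpha^{-4j-4}$, and it is conditionally independent of all but at most two of the others. Thus $\Var(m_k\mid X)\lesssim\alpha^{-4j-4}/n$. Moreover, $\Eb[m_k\mid X]=(n')^{-1}\sum_te^{\ii\lambda D_t}$, and the covariance matrix of $(D_t)$ has operator norm at most $M\lVert p\rVert_1^2$. By Proposition~\ref{prop:poincare} and \eqref{eq:filter}, this conditional mean has variance $\lesssim\alpha^{-2}/n$. Altogether $\Var m_k\lesssim\alpha^{-4j-4}/n$.

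We have $\lvert\Eb m_k\rvert=e^{-\lambda^2v_k/2}\in[e^{-1/2},1]$, so $v_k=\Phi(\Eb m_k)$. Since $\Phi$ is Lipschitz with constant $2\sqrt e\,\lambda^{-2}$,
\begin{equation}\label{eq:vk}
\Eb(\widehat v_k-v_k)^2\lesssim\lambda^{-4}\alpha^{-4j-4}/n\lesssim N_K^2/n.
\end{equation}

Let $b(\omega)=\lvert1-\rho e^{\ii\omega}\rvert^{2(d-j)}$. For every $k\in\Z$,
\[
v_k=\int_{-\pi}^\pi2(1-\cos k\omega)\frac{f(\omega)}{b(\omega)}\dd\omega,\qquad
\sum_ib_i\big(1-\cos(k+i)\omega\big)=b(0)-b(\omega)\cos k\omega.
\]
Therefore $\Gamma_k=-\frac12\sum_ib_iv_{k+i}$ differs from $\gamma_k$ by a number that does not depend on $k$. It follows that
\[
\Gamma_k-\frac1K\sum_{l=K+1}^{2K}\Gamma_l=\gamma_k-\frac1K\sum_{l=K+1}^{2K}\gamma_l.
\]
The square of the last average is at most $L^2/(K\beta_K^2)$. With \eqref{eq:vk} we obtain $\Eb(\widehat\gamma_k-\gamma_k)^2\lesssim N_K^2/n+1/(K\beta_K^2)$ for $\lvert k\rvert\le K$. Summing over $k$ and adding $\sum_{\lvert k\rvert>K}\gamma_k^2\le L^2\beta_K^{-2}$ proves the theorem by Parseval's identity.\qed

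\subsection{Reduction to blocks}

Fix an integer $T\le\ell$ with $T=1$ or $T\alpha^2\le c_*$. Let $\varepsilon$ be standard Gaussian white noise, and let $\Xi$ solve $(1-\rho\Bs)^d\Xi=\varepsilon$. For $\rho<1$ we take the stationary solution. For $\rho=1$ we take the solution that vanishes on $\rng{-5T-d+1,-5T}$.

Call $\rng{iT+1,(i+1)T}$ a \emph{cell} of \emph{colour} $i\bmod5$. There are five partitions of $\Z$ into \emph{blocks} of five consecutive cells. The three middle cells of a block are \emph{central}. Any two residues modulo $5$ lie among three consecutive ones. So for any two colours there is a partition in which all cells of these colours are central.

\begin{lemma}\label{l:blocks}
Let $X=\sigma(\Xi+U+U')$ with $\sigma>0$. Here $\Xi$, $U$, $U'$ are independent processes and $U$ is standard Gaussian white noise. Let $Z$ be the output of an $\alpha$-private mechanism applied to $X_1,\dots,X_n$. Fix a partition, and number the blocks that meet $\rng{1,n}$ from left to right by $i=1,\dots,i_n$. On a suitable probability space there are $\sigma$-fields $\Gc_0\subset\dots\subset\Gc_{i_n}=\Gc$, with $Z$ measurable with respect to $\Gc$, such that the following holds for $\kappa\in\{1,2\}$ and $u_t=\Eb[H_\kappa(U_t)\mid\Gc]$.
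\begin{enumerate}[(i)]
\item Given $\Gc$, the restrictions of $U$ to different blocks are independent.
\item For $t$ in block $i$, the variable $u_t$ is $\Gc_i$-measurable and $\Eb[u_t\mid\Gc_{i-1}]=0$.
\item If the complex constants $a_t$ satisfy $\lvert a_t\rvert\le1$ and vanish outside the central cells of block $i$, then $\Eb\big[\lvert\sum_ta_tu_t\rvert^2\mid\Gc_{i-1}\big]\lesssim\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth function $\varphi\colon\R\to[0,1]$ that equals $1$ on $[1,4]$ and vanishes outside $[1/2,9/2]$. Write block $i$ as $o_i+\rng{1,5T}$. With independent copies $G^i$ of $G$ and a constant $c\in(0,1]$, put
\[
\widetilde G_{o_i+t}=c\,\varphi(t/T)\,G^i_t,\qquad t\in\rng{1,5T},
\]
and $\widetilde G=0$ outside these blocks. We claim that the covariance of $(1-\rho\Bs)^d\widetilde G$ is at most the identity if $c=c(d)$ is small.

Conditioning decreases Gaussian covariances, so we may prove the claim for unconditioned integrated Brownian motions. For $y_i\in L^2([t_-,t_+])$ let $J_i(x)=\int_{t_-}^xh_u(x)y_i(u)\dd u$ be the $d$-fold primitive, and put
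\[
F(x)=\sum_i\varphi\big((x-o_i)/T\big)J_i(x-o_i).
\]
We have to show that $\lVert(1-\rho\Bs)^dF\rVert_{\ell^2(\Z)}\lesssim1$ whenever $\sum_i\int y_i^2\le1$. Each integration on $[t_-,t_+]$ has operator norm $\lesssim T$, and the summands of $F$ have disjoint supports. Leibniz' rule therefore gives $\lVert F^{(r)}\rVert_{L^2(\R)}\lesssim T^{d-r}$ for $r\in\rng{0,d}$. For $r\ge1$,
\[
(1-\Bs)^rF(t)=\int_{[0,1]^r}F^{(r)}(t-u_1-\dots-u_r)\dd u,
\]
so $\lVert(1-\Bs)^rF\rVert_{\ell^2}\le\lVert F^{(r)}\rVert_{L^2}$ by Jensen's inequality. Also $\lVert F\rVert_{\ell^2}\le\lVert F\rVert_{L^2}+\lVert F'\rVert_{L^2}\lesssim T^d$. Now expand the $d$-th power of $1-\rho\Bs=\ell^{-1}+\rho(1-\Bs)$ and use $T\le\ell$. This proves the claim.

By the claim, $\varepsilon$ can be realized as the sum of $(1-\rho\Bs)^d\widetilde G$ and an independent Gaussian sequence. Since $\widetilde G_t=0$ for $t\le-5T$, solving for $\Xi$ gives
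\[
X/\sigma=\widetilde G+U+R,
\]
with $R$ independent of $U$ and the $G^i$. Let $\Gc_i$ be generated by $R$ and the messages from the first $i$ blocks. Times outside $\rng{1,n}$ are treated as holders who send a constant.

Given $R$, the pairs formed by $G^i$ and the restriction of $U$ to block $i$ are independent. The likelihood of $Z$ is a product over $t$, and factor $t$ depends only on $X_t$ and $Z_{\le t}$. Hence the posterior law of these pairs is a product, and its $i$-th factor is $\Gc_i$-measurable. Given $\Gc_{i-1}$, the $i$-th pair still has its prior law. This proves (i) and (ii).

Given $\Gc_{i-1}$, block $i$ is in the setting of Proposition~\ref{prop:key}, with $\phi_t=c\,\varphi(t/T)$ and $x_t=R_{o_i+t}$; the factor $\sigma$ is absorbed in the mechanism. On central cells $\phi_t=c$. Applying the proposition to the real and imaginary parts of $(a_t)$ gives (iii).
\end{proof}

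\subsection{Proof of Theorem~\ref{thm:lower} (Lower bound)}

Take $T=1\vee\lfloor K\wedge\ell\wedge c_*\alpha^{-2}\rfloor$. Then $T\le K\wedge\ell$ and
\begin{equation}\label{eq:TLambda}
T/\Lambda\asymp\alpha^{-2}\,T\,(T\wedge\alpha^{-1})^{2d-2}\asymp\underline N_K.
\end{equation}

\subsubsection*{The hypotheses}
Let $\Kc=\{5di:i\in\rng{K+1,2K}\}$ and $\Delta^2=1/(4B_\beta K\beta_{11dK}^2)$. Since $K\beta_{11dK}^{-2}\le B_\beta$, we have $2K\Delta\le1$. For $\theta\in[-\Delta,\Delta]^\Kc$ let $U^\theta$ be a centred stationary Gaussian series, independent of $\Xi$, with spectral density
\[
f_U^\theta(\omega)=\frac1{2\pi}\Big(2+2\sum_{k\in\Kc}\theta_k\cos k\omega\Big)\ge\frac1{2\pi}.
\]
Put $X=\sigma(\Xi+U^\theta)$. Then $Y$ has spectral density
\[
f^\theta(\omega)=\sigma^2\Big(\frac1{2\pi}+\lvert1-\rho e^{\ii\omega}\rvert^{2d}f_U^\theta(\omega)\Big).
\]
This is a trigonometric polynomial of degree at most $11dK$, and
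\[
\sum_k\beta_k^2\gamma_k^2\lesssim\sigma^4\big(\beta_d^2+\beta_{11dK}^2K\Delta^2\big)\lesssim\sigma^4.
\]
So $f^\theta\in\Fc(\beta,L)$ for a constant $\sigma\asymp1$. The elements of $\Kc\cup\{0\}$ are more than $d$ apart. Hence $\gamma_k=\sigma^2b_*\theta_k$ for $k\in\Kc$, where $b_*\in[1,4^d]$ is the constant coefficient of $\lvert1-\rho e^{\ii\omega}\rvert^{2d}$. By Bessel's inequality, every estimator $\widetilde f$ yields estimators $\widetilde\theta_k$ with $\lVert\widetilde f-f^\theta\rVert^2\gtrsim\sum_k(\widetilde\theta_k-\theta_k)^2$.

\subsubsection*{The Fisher information}
Fix a mechanism. With respect to the law of $Z$ for zero input, the conditional density of $Z$ given the data can be taken in $[e^{-n\alpha},e^{n\alpha}]$. The data are Gaussian with a non-singular covariance matrix that is affine in $\theta$. The density of $Z$ is thus bounded away from zero and smooth in $\theta$, with bounded derivatives. Let $I_k(\theta)$ be its Fisher information for $\theta_k$. We show that
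\begin{equation}\label{eq:fisher}
\sum_{k\in\Kc}I_k(\theta)\lesssim nK\Lambda^2/T^2\qquad\text{for all }\theta.
\end{equation}
All $k\in\Kc$ satisfy $5T<k\le10dK$. If $n\le5T$, the left-hand side vanishes. So assume $n>5T$.

Since $f_U^\theta\ge1/(2\pi)$, we can write $U^\theta=U+U'$ as in Lemma~\ref{l:blocks}. Adding a small number $x$ to $\theta_k$ has the same effect on the data as giving $U$ the lag-$k$ covariance $x$. The score of $(U_1,\dots,U_n)$ at $x=0$ is $\sum_{t=k+1}^nU_{t-k}U_t$. The score of $Z$ is its conditional expectation given $Z$.

Let $\Cc_c$ be the set of $t\in\rng{1,n}$ in cells of colour $c$. Split the score of $U$ into the $25$ sums
\[
S_k^{c,c'}=\sum_{t\in\Cc_{c'}:\ t-k\in\Cc_c}U_{t-k}U_t.
\]
It suffices to bound $\sum_k\Eb(\Eb[S_k^{c,c'}\mid Z])^2$ for each pair $(c,c')$. Apply Lemma~\ref{l:blocks} with $\kappa=1$ to a partition in which both colours are central. By Jensen's inequality we may condition on $\Gc$ instead of $Z$.

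Let $y^i_t=u_t$ if $t\in\Cc_c$ is among the $10dK$ times preceding block $i$, and $y^i_t=0$ otherwise. For $k\in\Z$ put
\[
D_{i,k}=\sum_{t\in\Cc_{c'}\cap\text{ block }i}u_t\,y^i_{t-k}.
\]
For $k\in\Kc$ the times $t-k$ and $t$ lie in different blocks. By (i), $\Eb[S_k^{c,c'}\mid\Gc]=\sum_iD_{i,k}$. By (ii), this is a sum of martingale differences, so its second moment is $\sum_i\Eb D_{i,k}^2$. Parseval's identity gives
\[
\sum_{k\in\Z}D_{i,k}^2=\frac1{2\pi}\int_{-\pi}^\pi\Big\lvert\sum_{t\in\Cc_{c'}\cap\text{ block }i}u_te^{\ii t\omega}\Big\rvert^2\,\Big\lvert\sum_ty^i_te^{\ii t\omega}\Big\rvert^2\dd\omega.
\]
The second factor is $\Gc_{i-1}$-measurable. So (iii) yields $\sum_k\Eb D_{i,k}^2\lesssim\Lambda\sum_t\Eb(y_t^i)^2$.

Integrating (iii) with $a_t=e^{\ii t\omega}$ over $\omega$ also shows that $\sum_t\Eb u_t^2\lesssim\Lambda$ on every central cell. The support of $y^i$ lies in $\lesssim K/T$ central cells, and there are $\lesssim n/T$ blocks. Therefore
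\[
\sum_{k\in\Kc}\sum_i\Eb D_{i,k}^2\lesssim\frac nT\cdot\Lambda\cdot\frac KT\Lambda,
\]
which proves \eqref{eq:fisher}.

\subsubsection*{Conclusion}
Give the $\theta_k$ independent priors as in Proposition~\ref{prop:vt}. Apply that proposition to each coordinate, with the others fixed. Then use the convexity of $x\mapsto1/x$ to average over the other coordinates and over $k$. By \eqref{eq:fisher} and \eqref{eq:TLambda}, the Bayes risk satisfies
\[
\sum_{k\in\Kc}\Eb(\widetilde\theta_k-\theta_k)^2\ge\frac K{K^{-1}\sum_k\Eb I_k(\theta)+\pi^2/\Delta^2}\gtrsim\min\Big\{\frac{K\underline N_K^2}n,\ K\Delta^2\Big\}.
\]
Since $K\Delta^2\asymp\beta_{11dK}^{-2}$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:variance}}

For the upper bound use \eqref{eq:mech} with $j=d$ and $\lambda^{-2}=C_0$. Let $n\ge2d$, and let $m$ be the average of the $V_t$. Then $\Phi(\Eb m)=\gamma_0$. Lemma~\ref{l:mech} and Proposition~\ref{prop:poincare} give $\Var m\lesssim\alpha^{-2d-2}/n$, and the risk of $\Phi(m)$ obeys the same bound. The estimator $0$ has risk at most $L^2$, which covers the remaining cases.

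For the lower bound take $T=1\vee\lfloor c_*\alpha^{-2}\rfloor\le\ell$, so that $\Lambda\asymp\alpha^{2d}$. Let $X=\sigma(\Xi+U^\theta)$, where $U^\theta$ is Gaussian white noise of variance $2+\theta$, $\lvert\theta\rvert\le1$, and $\sigma$ is a small constant. Then $f\in\Fc(\beta,L)$ and $\gamma_0=\sigma^2(1+b_*(2+\theta))$. Write $U^\theta=U+U'$ as before. The score of $Z$ is $\frac12\sum_{t=1}^n\Eb[H_2(U_t)\mid Z]$.

Split this sum by colour, and apply Lemma~\ref{l:blocks} with $\kappa=2$ to each part. The contributions of different blocks are orthogonal by (ii), and each has second moment $\lesssim\Lambda$ by (iii). So the Fisher information is $\lesssim(1+n/T)\Lambda\lesssim1+n\alpha^{2d+2}$. Proposition~\ref{prop:vt} with $\Delta=1$ completes the proof.\qed

\section{Proofs of Section~\ref{s:info}}

In this appendix all constants depend on $d$ only, and $\kappa\in\{1,2\}$ is fixed.

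\subsection{Splines that cannot see their future knots}

For $t\in\R$ let $\delta_t\in\Pc$ be the polynomial $u\mapsto(t-u)^{d-1}/(d-1)!$. A \emph{rule} is a real function $\zeta$ on the non-empty subsets of $\rng{1,5T}$. Given a rule, a polynomial $\eta\in\Pc$ and a set $S\subset\rng{1,5T}$, define
\[
\eta_S(u)=\eta(u)+\sum_{s\in S}\zeta\big(S\cap[1,s]\big)\,\delta_s(u)\,\mathbf 1_{\{u>s\}}.
\]
This is a spline of degree less than $d$ with simple knots in $S$. Its change at a knot does not depend on the later knots. Put
\[
A_S=\sum_{s\in S}\Big(\big\lvert\eta_S^{(d-1)}(s-)\big\rvert\vee\big\lvert\eta_S^{(d-1)}(s+)\big\rvert\Big)^{2\kappa}.
\]

\begin{lemma}\label{l:spline}
If $q>0$ and $5Tq\le1/2$, then for every rule and every $\eta\in\Pc$,
\[
\sum_{S\subset\rng{1,5T}}q^{\lvert S\rvert}A_S\exp\Big(-\frac12\int_{t_-}^{t_+}\eta_S^2\Big)\lesssim q\,(q+T^{-2})^{d-1}.
\]
\end{lemma}

\begin{proof}
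Let $S=\{s_1<\dots<s_m\}$ with $m\ge1$. Add the artificial knots $-T,-2T,\dots$ and $6T,7T,\dots$. A \emph{piece} is an interval between consecutive knots. It is \emph{inner} if both end points are in $S$, and \emph{outer} otherwise. Inner pieces have length at least $1$, and outer pieces have length at least $T$. A \emph{window} is a set of $d$ consecutive pieces in $[t_-,t_+]$; there are $m+d$ windows. For a piece $I$ put $F_I=\int_I\eta_S^2$.

\emph{Step 1: a bound for fixed $S$.} By Proposition~\ref{prop:bspline}, $\eta_S=\sum_Jc_JB_J$ on $(-T,6T)$, where $B_J$ is the B-spline supported on the window $J$. Let $y_0<\dots<y_d$ be the knots of $J$, and let $I$ be its longest piece.

Evaluate \eqref{eq:dbf} at the midpoint $x$ of $I$. There $\lvert\varpi^{(d-1-r)}(x)\rvert\lesssim\lvert I\rvert^r$. By scaling and the equivalence of norms on $\Pc$, we also have $\lvert\eta_S^{(r)}(x)\rvert\lesssim\lvert I\rvert^{-r}(F_I/\lvert I\rvert)^{1/2}$. Hence $c_J^2\lesssim F_I/\lvert I\rvert$.

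For $l'\ne l$, the distance $\lvert y_l-y_{l'}\rvert$ is at least the length of the piece adjacent to $y_{l'}$ on the side of $y_l$. Thus $\prod_{l'\ne l}\lvert y_l-y_{l'}\rvert\ge\prod_{I'\in J}\lvert I'\rvert$. Since $y_d-y_0\le d\lvert I\rvert$, formula \eqref{eq:bspline} gives $\lvert B_J^{(d-1)}\rvert\lesssim\prod_{I'\in J\setminus\{I\}}\lvert I'\rvert^{-1}$ away from the knots. A piece belongs to at most $d$ windows, and all lengths are at least $1$. Consequently
\begin{equation}\label{eq:pathwise}
A_S\exp\Big(-\frac12\int_{t_-}^{t_+}\eta_S^2\Big)\lesssim\sum_J\sum_{I\in J}\frac{F_I^\kappa e^{-F_I/2}}{\lvert I\rvert}\prod_{I'\in J\setminus\{I\}}\frac1{\lvert I'\rvert^2}.
\end{equation}

\emph{Step 2: one polynomial on intervals of varying length.} Let $P\in\Pc$ and $F(r)=\int_0^rP^2$. Scaling and the equivalence of the norms of $L^2([0,1])$ and $L^2([1,2])$ on $\Pc$ give $(1+c)F(r)\le F(2r)\le CF(r)$, with constants $c,C>0$. So, unless $P=0$, the sequence $F(2^i)$ grows geometrically. Uniformly in $P$,
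\begin{equation}\label{eq:dyadic}
\sum_{r\ge1}\frac{F(r)^\kappa e^{-F(r)/2}}r\lesssim\sum_{i\ge0}F(2^i)^\kappa e^{-F(2^i)/2}\lesssim1.
\end{equation}

\emph{Step 3: summation over $S$.} Fix $m$ and the positions of $J$ and $I$ in the ordered list of pieces. There are $d(m+d)$ choices of these positions. Multiply the corresponding term of \eqref{eq:pathwise} by $q^m$. Assign one factor $q$ to $s_1$ and one to each of the $m-1$ inner pieces.

First bound the factors of the outer pieces by constants that do not depend on $S$. Then sum over the lengths of the inner pieces from right to left, and finally over $s_1$. The contributions are as follows.
\begin{itemize}
\item A piece in $J\setminus\{I\}$ contributes at most $T^{-2}$ if it is outer, and at most $q\sum_rr^{-2}\le2q$ if it is inner.
\item An inner piece outside $J$ contributes at most $5Tq\le1/2$.
\item If $I$ is outer, it contributes $\lesssim1/T$.
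\item Suppose $I=[s_i,s_{i+1}]$ is inner. The polynomial that equals $\eta_S$ in the interior of $I$ depends only on $s_1,\dots,s_i$. So $F_I$ is unaffected by the sums over later pieces, and \eqref{eq:dyadic} applies to the sum over $\lvert I\rvert$. The contribution is $\lesssim q\le1/T$.
\item The sum over $s_1$ contributes at most $5Tq$.
\end{itemize}
At least $m-1-d$ inner pieces lie outside $J$. The product of all contributions is thus $\lesssim2^{-m}q(q+T^{-2})^{d-1}$. Since $\sum_m(m+d)2^{-m}\lesssim1$, the lemma follows.
\end{proof}

\begin{remark}
If $\zeta$ could depend on all of $S$, then $P$ in \eqref{eq:dyadic} could be rescaled for each $r$. The sum would become harmonic, and the argument would lose a factor $\log T$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:key}}

Let $\Upsilon$ be the sum whose second moment is to be bounded. If $T=1$ and $\alpha^2>c_*$, Jensen's inequality gives $\Eb\Upsilon^2\le10\lesssim\Lambda$. So assume $T\alpha^2\le c_*$. Put $\epsilon=2\alpha\ge e^\alpha-1$ and $q=33\epsilon^2$. Then $5Tq\le1/2$.

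\subsubsection*{Step 1: the likelihood}
The conditional law of $Z_t$ given $Z_{<t}$ is a mixture of the laws $Q_t(\cdot\mid x,Z_{<t})$. Each of these therefore has a density with respect to it. We choose the densities jointly measurable and with values in $[e^{-\alpha},e^\alpha]$. Let $r_t(x)$ be the density for input $x$, evaluated at $Z_t$. This random function is determined by $Z_{\le t}$, and $\Eb[r_t(x)\mid Z_{<t}]=1$ for every $x$.

The joint law of $(G,U)$ and $Z$ has density $\prod_tr_t(X_t)$ with respect to the product of their marginal laws. So a conditional expectation given $Z$ is an integral against $\prod_tr_t(X_t)$, with no denominator. Write $\Eb_U$ and $\Eb_G$ for integration over the prior laws, with $Z$ held fixed. Define
\[
g_t(y)=\Eb_U\,r_t(\phi_ty+U_t+x_t)-1.
\]
Then $\lvert g_t\rvert\le\epsilon$, all derivatives of $g_t$ are bounded, and
\[
g_t^{(\kappa)}(y)=\phi_t^\kappa\,\Eb_U\big[H_\kappa(U_t)\,r_t(\phi_ty+U_t+x_t)\big].
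\]
It follows that
\begin{equation}\label{eq:centred}
\Eb[g_t(y)\mid Z_{<t}]=\Eb[g_t^{(\kappa)}(y)\mid Z_{<t}]=0\qquad\text{for every }y,
\end{equation}
and that
\begin{equation}\label{eq:ups}
\Upsilon=\sum_ta_t\,\Eb_G\Big[g_t^{(\kappa)}(G_t)\prod_{s\ne t}\big(1+g_s(G_s)\big)\Big].
\end{equation}

\subsubsection*{Step 2: the filter in the Fourier domain}
Identify a linear form $\eta$ on $\Pc$ with the polynomial $u\mapsto\langle\eta,h_u\rangle$. This is a linear bijection onto $\Pc$, because the $h_u$ span $\Pc$. Evaluation at $t$ corresponds to $\delta_t$. The value of the form at the constant polynomial $1$ is
\[
\mu(\eta)=(-1)^{d-1}\eta^{(d-1)}.
\]
Fix a Lebesgue measure on $\Pc$, and write $\widehat\psi(\eta)=\int e^{\ii\langle\eta,p\rangle}\psi(p)\dd p$. For $s<t$, convolution with the law of $\Pi_t-\Pi_s$ multiplies Fourier transforms by
\[
e_{s,t}(\eta)=\exp\Big(-\frac12\int_s^t\eta^2\Big).
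\]
Denote this convolution by $P_t$ when $s=t-1$. Translating and scaling the variable $u$ shows that $\int e_{s,t}(\eta)\dd\eta$ is a constant multiple of $(t-s)^{-d^2/2}$.

Regard $g_t$ and $g_t^{(\kappa)}$ as functions of $p\in\Pc$ through the value $p(t)$. Let $\psi_0$ be the density of $\Pi_0$, let $\chi_0=0$, and for $t\in\rng{1,5T}$ put
\begin{equation}\label{eq:recursion}
\psi_t=(1+g_t)P_t\psi_{t-1},\qquad\chi_t=(1+g_t)P_t\chi_{t-1}+a_tg_t^{(\kappa)}P_t\psi_{t-1}.
\end{equation}
These are Schwartz functions on $\Pc$, determined by $Z_{\le t}$, and their $L^1$-norms have deterministic bounds. By the Markov property of $\Pi$, the sum \eqref{eq:ups} is obtained by convolving $\chi_{5T}$ with the law of $\Pi_{t_+}-\Pi_{5T}$, evaluating at $0$, and dividing by the density of $\Pi_{t_+}$ at $0$. Fourier inversion gives
\[
\Upsilon=\int\widehat\chi_{5T}\,e_{5T,t_+}\dd\eta\Big/\int e_{t_-,t_+}\dd\eta.
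\]
For a weight $w\ge0$ put $\lVert\psi\rVert_w^2=\int\lvert\widehat\psi\rvert^2w\dd\eta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Eb\Upsilon^2\le\frac{\int e_{5T,t_+}}{\big(\int e_{t_-,t_+}\big)^2}\;\Eb\lVert\chi_{5T}\rVert^2_{e_{5T,t_+}}.
\end{equation}

\subsubsection*{Step 3: the effect of one holder}
Fix $t$. For a lower semicontinuous weight $w$ define two further such weights by
\[
w^*(\eta)=\sup_{\eta'\in\eta+\R\delta_t}w(\eta'),\qquad
w^\sharp(\eta)=\sup_{\eta'\in\eta+\R\delta_t}\big(\lvert\mu(\eta)\rvert\vee\lvert\mu(\eta')\rvert\big)^{2\kappa}w(\eta').
\]
We claim that, for every Schwartz function $\psi$,
\begin{equation}\label{eq:fibre}
\lVert g_t\psi\rVert_w\le\epsilon\lVert\psi\rVert_{w^*},\qquad\lVert g_t^{(\kappa)}\psi\rVert_w\le2^\kappa\epsilon\lVert\psi\rVert_{w^\sharp}.
\end{equation}

Use $p(t),p'(t),\dots,p^{(d-1)}(t)$ as coordinates on $\Pc$. The function $g_t$ depends only on the first, so multiplication by $g_t$ commutes with the Fourier transform in the others. Plancherel's identity in the first coordinate gives, for every $\eta$,
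\[
\int_\R\lvert\widehat{g_t\psi}(\eta+z\delta_t)\rvert^2\dd z\le\epsilon^2\int_\R\lvert\widehat\psi(\eta+z\delta_t)\rvert^2\dd z.
\]
Since $w\le w^*$ and $w^*$ is constant on each of these lines, the first inequality follows.

For the second, let $\partial$ be the derivative in the first coordinate. Its direction is the constant polynomial $1$, so it multiplies $\lvert\widehat\psi\rvert$ by $\lvert\mu\rvert$. We have
\[
g_t^{(\kappa)}\psi=\sum_{i=0}^\kappa(-1)^i\binom\kappa i\partial^{\kappa-i}(g_t\,\partial^i\psi).
\]
By the first inequality, $\lVert\partial^{\kappa-i}(g_t\,\partial^i\psi)\rVert_w$ is at most $\epsilon$ times the norm of $\psi$ with weight $\mu^{2i}(\mu^{2\kappa-2i}w)^*$. This weight is at most $w^\sharp$, which proves \eqref{eq:fibre}.

Now take Fourier transforms in \eqref{eq:recursion}. By \eqref{eq:centred}, at each fixed $\eta$ the terms containing $g_t$ or $g_t^{(\kappa)}$ are centred given $Z_{<t}$. They are therefore orthogonal to the remaining term, which is determined by $Z_{<t}$. Integrate against $w$, and use \eqref{eq:fibre}, the bound $2\cdot4^\kappa\le32$, and $e_t^2\le e_t$, where $e_t=e_{t-1,t}$. We obtain
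\begin{align}
\Eb\lVert\psi_t\rVert_w^2&\le\Eb\lVert\psi_{t-1}\rVert^2_{e_t(w+\epsilon^2w^*)},\label{eq:steppsi}\\
\Eb\lVert\chi_t\rVert_w^2&\le\Eb\lVert\chi_{t-1}\rVert^2_{e_t(w+2\epsilon^2w^*)}+32\epsilon^2\,\Eb\lVert\psi_{t-1}\rVert^2_{e_tw^\sharp}.\label{eq:stepchi}
\end{align}

\subsubsection*{Step 4: dynamic programming}
For $t\in\rng{0,5T}$ define, with suprema over all rules,
\begin{align*}
w_t(\eta)&=\sup_\zeta\sum_{S\subset\rng{t+1,5T}}q^{\lvert S\rvert}\exp\Big(-\frac12\int_t^{t_+}\eta_S^2\Big),\\
\widetilde w_t(\eta)&=\sup_\zeta\sum_{S\subset\rng{t+1,5T}}q^{\lvert S\rvert}A_S\exp\Big(-\frac12\int_t^{t_+}\eta_S^2\Big).
\end{align*}
As suprema of continuous functions, these weights are lower semicontinuous. We have $w_{5T}=e_{5T,t_+}$ and $\widetilde w_{5T}=0$.

In the sums defining $w_{t-1}$ and $\widetilde w_{t-1}$, separate the sets $S$ that contain $t$ from those that do not. The rule can be chosen independently on the two families. On the first family it selects an arbitrary $\eta'\in\eta+\R\delta_t$ and continues from $\eta'$ with an arbitrary rule. There $A_S$ is the sum of $(\lvert\mu(\eta)\rvert\vee\lvert\mu(\eta')\rvert)^{2\kappa}$ and the terms of the later knots. Keeping either of these two parts gives
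\[
w_{t-1}\ge e_t\,(w_t+qw_t^*),\qquad
\widetilde w_{t-1}\ge e_t\,\big(\widetilde w_t+q\,(\widetilde w_t^*\vee w_t^\sharp)\big).
\]

Since $q=33\epsilon^2$, we have $q(\widetilde w_t^*\vee w_t^\sharp)\ge\epsilon^2\widetilde w_t^*+32\epsilon^2w_t^\sharp$. Apply \eqref{eq:steppsi} to $\widetilde w_t$ and \eqref{eq:stepchi} to $w_t$. This shows that
\[
t\mapsto\Eb\lVert\chi_t\rVert^2_{w_t}+\Eb\lVert\psi_t\rVert^2_{\widetilde w_t}
\]
is non-increasing. As $\chi_0=0$ and $\widehat\psi_0=e_{t_-,0}$, we conclude that
\[
\Eb\lVert\chi_{5T}\rVert^2_{e_{5T,t_+}}\le\int e_{t_-,0}^2\,\widetilde w_0\dd\eta\le\sup_\eta\big(e_{t_-,0}\,\widetilde w_0\big)\int e_{t_-,0}\dd\eta.
\]
Because $\eta_S=\eta$ on $[t_-,0]$, Lemma~\ref{l:spline} bounds the supremum by a constant times $q(q+T^{-2})^{d-1}\lesssim\Lambda$. Insert this in \eqref{eq:cs}. The intervals $[t_-,0]$, $[5T,t_+]$ and $[t_-,t_+]$ have comparable lengths, so the Gaussian integrals cancel up to a constant. Hence $\Eb\Upsilon^2\lesssim\Lambda$.\qed

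\section{Auxiliary results}

\begin{proposition}[Gaussian Poincar\'e inequality, {\cite[Chapter~3]{BLM}}]\label{prop:poincare}
If $D$ is a Gaussian vector with covariance matrix $\Sigma$ and $F$ is a bounded, continuously differentiable, real or complex function, then $\Var F(D)\le\lVert\Sigma\rVert_{\mathrm{op}}\,\Eb\lvert\nabla F(D)\rvert^2$.
\end{proposition}

\begin{proposition}[van Trees inequality, \cite{GL}]\label{prop:vt}
Let $Z$ have a density, with respect to a probability measure, that is bounded away from $0$ and $\infty$ and has a bounded continuous derivative in $\theta\in[-\Delta,\Delta]$. Let $I(\theta)$ be the Fisher information. If $\theta$ has prior density $\Delta^{-1}\cos^2(\pi\theta/(2\Delta))$, then every estimator satisfies
\[
\Eb(\widetilde\theta-\theta)^2\ge\big(\Eb I(\theta)+\pi^2/\Delta^2\big)^{-1}.
\]
\end{proposition}

\begin{proposition}[B-spline expansion and de Boor--Fix formula, {\cite[Chapter~IX]{dB}}]\label{prop:bspline}
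Consider a strictly increasing sequence of knots that is unbounded in both directions. For each set $J$ of $d$ consecutive pieces, with knots $y_0<\dots<y_d$, let
\begin{equation}\label{eq:bspline}
B_J(u)=(y_d-y_0)\sum_{l=0}^d\frac{(y_l-u)^{d-1}\mathbf 1_{\{u\le y_l\}}}{\prod_{l'\ne l}(y_l-y_{l'})}.
\end{equation}
This function vanishes outside $[y_0,y_d]$. Let $\eta$ be a polynomial of degree less than $d$ on each piece, and of class $C^{d-2}$ (left-continuous if $d=1$). Then $\eta=\sum_Jc_JB_J$, where
\begin{equation}\label{eq:dbf}
c_J=\sum_{r=0}^{d-1}(-1)^{d-1-r}\varpi^{(d-1-r)}(x)\,\eta^{(r)}(x),\qquad\varpi(x)=\frac1{(d-1)!}\prod_{l=1}^{d-1}(y_l-x),
\end{equation}
for any $x\in(y_0,y_d)$ that is not a knot.
\end{proposition}

\end{document}
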